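# On the Recovery of the Relative Information Spectrum from the Local Behavior of a Smooth $f$-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the local behavior of one $f$-divergence determines all the others. Let $\mathrm{d}P/\mathrm{d}Q$ be bounded, let $R_\lambda=\lambda P+(1-\lambda)Q$, and let the convex function $f$ be infinitely differentiable near 1, with $f^{(n)}(1)\neq0$ for some $n\ge2$. We first characterize those $f$ for which $D_f(R_\lambda\|Q)$ and $D_f(Q\|R_\lambda)$, for small $\lambda$, determine the relative information spectrum. We then show that the Taylor coefficients of these two functions suffice whenever $f$ is analytic at 1. Among regular growth bounds on $f^{(n)}(1)$, the exact threshold for this property is the Denjoy–Carleman condition. Finally, the two functions themselves suffice whenever $|f^{(n)}(1)|^{1/n}=o(n^2)$. This rate is sharp, and an explicit symmetric divergence built from the Bernoulli numbers fails on a ternary alphabet.

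## I. Introduction

An $f$-divergence summarizes a pair of probability measures by one number. The relative information spectrum is a complete summary: it determines every $f$-divergence, and the minimal error probability of Bayesian binary hypothesis testing under every prior (see [1], [2]).

Sason [1] studied two subjects separately. One is the recovery of the spectrum from a family of divergences. The other is the local behavior of a single divergence along the mixtures $R_\lambda:=\lambda P+(1-\lambda)Q$. If $\mathrm{d}P/\mathrm{d}Q$ is bounded and $f''$ is continuous at 1, then [1, Theorem 8]

$$\lim_{\lambda\downarrow0}\frac{D_f(R_\lambda\|Q)}{\lambda^2}=\lim_{\lambda\downarrow0}\frac{D_f(Q\|R_\lambda)}{\lambda^2}=\tfrac12f''(1)\,\chi^2(P\|Q).\tag{1}$$

We connect these subjects by asking: *for which $f$ do the two functions of $\lambda$ in (1), observed near zero, determine the entire spectrum?*

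The closest earlier results that we know of are the following.

1. The family of $E_\gamma$ divergences, taken in both directions, determines the spectrum. So does the family of DeGroot statistical informations [1, Theorems 3 and 4].
2. Galke, van Luijk and Wilming [3, Theorem A] showed that the Rényi divergences, on an interval of orders where they are finite, determine a pair up to statistical equivalence.
3. Nishiyama and Sason [4, Theorem 1] expressed the relative entropy along mixtures as an integral of chi-squared divergences.
4. Higher-order versions of (1) follow from the power chi expansions of Nielsen and Nock [5] and Nielsen and Hadjeres [6]. These involve the central moments of the likelihood ratio.
5. Rudin [7] and Andersen [8] studied the analogous problem of recovering the distribution of a function from $L^p$ norms.

If no derivative $f^{(n)}(1)$ with $n\ge2$ vanishes, as for the relative entropy, then item 4 supplies all the moments and our question is easy. In general moments are missing. For example, $\chi^2(R_\lambda\|Q)=\lambda^2\chi^2(P\|Q)$ reveals only one of them [1, Lemma 5]. The main point of this paper is that a non-affine analytic $f$ and its conjugate cannot both miss too many even moments, or too many odd ones. We also find exactly how far this extends beyond analytic functions.

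Section II introduces the notation. Our main theorems concern bounded likelihood ratios and functions $f$ that are smooth near 1, with $f^{(n)}(1)\ne0$ for some $n\geq2$. They are organized as follows.

Section III gives a necessary and sufficient condition on $f$ for the two functions in (1) to determine the spectrum (Theorem 1).

Section IV shows that their Taylor coefficients suffice for every such $f$ which is analytic at 1. More generally, a regular growth bound on $f^{(n)}(1)$ guarantees this property if and only if it satisfies the Denjoy–Carleman condition (Theorem 2).

Section V shows that the functions themselves suffice up to a different threshold, $|f^{(n)}(1)|^{1/n}=o(n^2)$, which is also sharp (Theorem 3). It ends by showing that the boundedness assumption cannot be omitted.

## II. Preliminaries and Notation

Let $\mathcal C$ be the set of convex functions $f\colon(0,\infty)\to\mathbb R$ with $f(1)=0$. The letters $c,C$ denote positive constants which may change from line to line.

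**Definition 1.** Let $P,Q$ have densities $p,q$ with respect to a measure $\mu$. With the usual conventions where a density vanishes [2], the *$f$-divergence* and the *relative information spectrum* are

$$D_f(P\|Q):=\int q\,f\Bigl(\frac pq\Bigr)\mathrm d\mu,\qquad \mathbb F_{P\|Q}(x):=P\Bigl[\ln\frac pq\le x\Bigr].$$

The conjugate function $f^*(t):=tf(1/t)$ satisfies $D_f(Q\|P)=D_{f^*}(P\|Q)$. We call $f$ *symmetric* if $f=f^*$.

Let $\mathcal S$ be the set of $f\in\mathcal C$ which are infinitely differentiable near 1 and have $f^{(n)}(1)\neq0$ for some $n\ge2$. Adding a multiple of $t-1$ does not affect $D_f$, so we assume throughout that $f'(1)=0$. The derivative of $f^*$ at 1 then vanishes as well.

**Definition 2.** A pair $(P,Q)$ is *bounded* if $P\ll Q$ and $\mathrm dP/\mathrm dQ$ is essentially bounded. The *profiles* of a pair are

$$\Phi(\lambda):=D_f(R_\lambda\|Q),\qquad\Phi^*(\lambda):=D_f(Q\|R_\lambda).$$

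The function $f$ is *locally determining* if any two bounded pairs whose respective profiles coincide for all sufficiently small $\lambda>0$ have the same spectrum. It is *Taylor determining* if this conclusion holds whenever the respective profiles differ by $O(\lambda^N)$ as $\lambda\downarrow0$, for every $N$.

The two pairs may be defined on different spaces. The second property implies the first.

Put $\varphi(u):=f(1+u)$ and $\varphi^*(u):=f^*(1+u)$, and let $a_n,a_n^*$ be their Taylor coefficients at zero. For $P\ll Q$, let $\nu$ be the law of $\frac{\mathrm dP}{\mathrm dQ}-1$ under $Q$. Since

$$\mathbb F_{P\|Q}(\ln\beta)=\int_{[-1,\beta-1]}(1+u)\,\mathrm d\nu(u),$$

the spectrum and the probability measure $\nu$ determine each other. Moreover,

$$\Phi(\lambda)=\int\varphi(\lambda u)\,\mathrm d\nu(u),\qquad\Phi^*(\lambda)=\int\varphi^*(\lambda u)\,\mathrm d\nu(u).\tag{2}$$

For a bounded pair and $f\in\mathcal S$, the coefficients of $\lambda^n$ in the expansions of (2) are $a_n\int u^n\mathrm d\nu$ and $a_n^*\int u^n\mathrm d\nu$.

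For a sign $\varepsilon=\pm1$, write $K_\varepsilon(u):=\frac12\bigl(K(u)+\varepsilon K(-u)\bigr)$ for the even or odd part of a function $K$, and let

$$\Lambda_\varepsilon:=\bigl\{n\ge2:\ (-1)^n=\varepsilon,\ (a_n,a_n^*)\neq(0,0)\bigr\}.$$

A set $S$ of positive integers is called *thin* if $\sum_{n\in S}1/n<\infty$. We use the Müntz–Szász theorem in its dual form.

**Proposition 1** ([9, Theorem 15.26]).

a) If $\tau\ne0$ is a finite signed measure on a bounded interval $(0,A]$, then $\{n\ge1:\int u^n\mathrm d\tau=0\}$ is thin.

b) If $S$ is thin and $\delta>0$, then some finite signed measure $\tau\neq0$ on $[0,\delta]$ satisfies $\int u^n\mathrm d\tau=0$ for all $n\in S\cup\{0\}$.

Given two bounded pairs with laws $\nu,\nu'$, let $\sigma:=\nu-\nu'$, and define measures on $(0,\infty)$ by $\tau_\varepsilon(E):=\sigma(E)+\varepsilon\sigma(-E)$. For a continuous $K$ with $K(0)=0$,

$$\int K\,\mathrm d\sigma=\int K_+\,\mathrm d\tau_++\int K_-\,\mathrm d\tau_-.\tag{3}$$

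Since $\sigma$ has total mass zero, the spectra coincide if and only if $\tau_+=\tau_-=0$.

Finally, let $\alpha_k:=a_{k+2}$ and $\alpha_k^*:=a^*_{k+2}$, and introduce the formal power series

$$\Psi(z):=\sum_{k\ge0}\frac{\alpha_kz^k}{k!},\qquad\Psi^*(z):=\sum_{k\ge0}\frac{\alpha_k^*z^k}{k!}.$$

Expanding the identity $\varphi^*(u)=(1+u)\,\varphi\bigl(-\frac u{1+u}\bigr)$ gives

$$\alpha_m^*=(-1)^m\sum_{k=0}^m\binom mk\alpha_k,\qquad\text{i.e.,}\qquad\Psi^*(z)=e^{-z}\,\Psi(-z).\tag{4}$$

## III. A Characterization of Locally Determining Divergences

We start with a way of producing pairs, and with the moment criterion for the Taylor determining property.

**Lemma 1.** Let $\sigma\neq0$ be a signed measure on $[-\frac12,\infty)$ with $\int(1+|u|)\,\mathrm d|\sigma|<\infty$ and $\int\mathrm d\sigma=\int u\,\mathrm d\sigma=0$. Then there are two pairs, each consisting of mutually absolutely continuous measures, for which $\nu-\nu'$ is a positive multiple of $\sigma$. They are bounded if $\sigma$ has compact support.

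*Proof.* After normalization, the two Jordan parts of $\sigma$ are probability measures with a common mean. Mix both with the same point mass at $\frac12$ or $-\frac12$ so that this mean becomes zero, and call the results $\nu,\nu'$. Take $Q:=\nu$ and $\mathrm dP:=(1+u)\,\mathrm d\nu$, and do likewise with $\nu'$. ∎

**Lemma 2.** A function $f\in\mathcal S$ is Taylor determining if and only if neither $\Lambda_+$ nor $\Lambda_-$ is thin.

*Proof.* Suppose that the profiles of two bounded pairs agree to all orders. By (2) and (3), $\int u^n\mathrm d\tau_\varepsilon=0$ for $n\in\Lambda_\varepsilon$. Proposition 1a) yields

$$\Lambda_\varepsilon\text{ is not thin}\ \Longrightarrow\ \tau_\varepsilon=0,\tag{5}$$

which proves sufficiency.

Conversely, let $\Lambda_\varepsilon$ be thin, and let $0<\delta\le\frac12$. Take $\tau$ from Proposition 1b) with $S=\Lambda_\varepsilon\cup\{1\}$. Define $\sigma$ on $[-\delta,\delta]$ by

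$$\int K\,\mathrm d\sigma:=\int K_\varepsilon\,\mathrm d\tau,\qquad K\text{ continuous}.\tag{6}$$

The measure $\tau$ has total mass zero, so it is not concentrated at zero, and hence $\sigma\ne0$. Also, $\int u^n\mathrm d\sigma=0$ for $n\in\{0,1\}\cup\Lambda_+\cup\Lambda_-$. The pairs from Lemma 1 therefore have different spectra, and their profiles agree to all orders. ∎

The next lemma uses Pólya's counting argument for two-point interpolation [10].

**Lemma 3.** For $f\in\mathcal S$, the set $\Lambda_+\cup\Lambda_-$ has lower density at least $\frac12$. In particular, at most one of $\Lambda_+,\Lambda_-$ is thin.

*Proof.* Let $k_0$ be the first index with $\alpha_{k_0}\ne0$. For $n\ge k_0$, the polynomial

$$p(x):=\sum_{k=0}^n\binom nk\alpha_kx^{n-k}$$

has degree $d=n-k_0$. By (4), $p^{(j)}(0)$ and $p^{(j)}(1)$ equal $\alpha_{n-j}$ and $\alpha^*_{n-j}$, respectively, up to non-zero factors.

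For $0\le j\le d$, let $z_j$ be the number of distinct zeros of $p^{(j)}$ in $[0,1]$, and let $e_j$ count those at the endpoints. Then $z_0\ge e_0$ and $z_d=0$, and Rolle's theorem gives $z_{j+1}\ge z_j-1+e_{j+1}$. Hence $\sum_je_j\le d$. Thus at least $d+2$ of the $2d+2$ numbers $\alpha_k,\alpha_k^*$ with $k_0\le k\le n$ are non-zero. They involve at least $(d+2)/2$ indices. ∎

The following lemma turns an exact cancellation into analyticity. It is in the spirit of the Clarkson–Erdős–Schwartz theorem on Müntz spaces [11], [12], and we prove the version that is needed here.

**Lemma 4.** Let $K$ be continuous on $[0,1]$, with $K(u)=\sum_{n=2}^Nc_nu^n+O(u^{N+1})$ for every $N$. Suppose that a finite signed measure $\tau\neq0$ on $(0,1]$ satisfies

$$\int K(\lambda u)\,\mathrm d\tau(u)=0,\qquad0\le\lambda\le1.\tag{7}$$

Then $\sum_nc_nu^n$ converges to $K(u)$ for all sufficiently small $u\ge0$.

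*Proof.* *a) A bound on the Mellin transform.* The function $T(s):=\int u^s\mathrm d\tau(u)$ is bounded and holomorphic for $\operatorname{Re}s>0$. Expanding (7) in $\lambda$ gives $c_nT(n)=0$. By Proposition 1a), $T\not\equiv0$ and the set $S:=\{n:c_n\ne0\}$ is thin.

For $\operatorname{Re}s<2$, let $M(s):=\int_0^1K(u)u^{-s-1}\mathrm du$. The difference $M(s)-\sum_{n=2}^Nc_n/(n-s)$ extends holomorphically to $\operatorname{Re}s<N+1$. Hence $M$ is meromorphic in the plane, and its only poles are simple ones at $n\in S$, with residues $-c_n$.

Extend $K$ by zero to $(1,\infty)$, and let $g(\lambda)$ be the integral in (7) for all $\lambda>0$. This function is bounded and vanishes on $(0,1]$. By Fubini's theorem for $0<\operatorname{Re}s<2$, and then by analytic continuation,

$$M(s)T(s)=G(s):=\int_1^\infty g(\lambda)\lambda^{-s-1}\mathrm d\lambda,\qquad\operatorname{Re}s>0.$$

The function $G$ is bounded on the half-plane $\mathbb H:=\{\operatorname{Re}s>1\}$. Since $S$ is thin, the Blaschke product for $\mathbb H$,

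$$B(s):=\prod_{n\in S}\frac{n-s}{n+s-2},$$

converges locally uniformly for $\operatorname{Re}s>0$. The product $BM$ is holomorphic there, and it is bounded on the line $\operatorname{Re}s=1$.

We now use the canonical factorization of bounded holomorphic functions [13, Chapter II, Sections 5–6]. As $T$ is holomorphic across the boundary line of $\mathbb H$, its singular factor has no mass on that line. Therefore $T=e^{-b(s-1)}B_TO_T$, with $b\geq0$, a Blaschke product $B_T$, and an outer function $O_T$. The bounded function $BG=(BM)T$ vanishes at the zeros of $T$, with multiplicity, so $BG/B_T$ is bounded. Thus

$$e^{-b(s-1)}BM=\frac{BG/B_T}{O_T}$$

is in the Smirnov class of $\mathbb H$. A function in this class with bounded boundary values is bounded, which gives

$$|B(s)M(s)|\le Ce^{b\operatorname{Re}s},\qquad\operatorname{Re}s\ge1.\tag{8}$$

*b) Convergence of the series.* At $s=n\in S$, (8) reads $|c_nB'(n)|\le Ce^{bn}$. Furthermore,

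$$\frac1{|B'(n)|}=(2n-2)\prod_{m\in S\setminus\{n\}}\frac{m+n-2}{|m-n|}\le2n\,\frac{(3n)^{2n-1}}{(n-1)!\,n!}\,\exp\Bigl(4n\sum_{m\in S}\frac1m\Bigr)\le C^n.$$

Here the factors with $m\le2n$ are bounded by $3n/|m-n|$, and their product is enlarged to all $m\in\{1,\dots,2n\}\setminus\{n\}$. The other factors are bounded by $1+4n/m$. Hence $|c_n|\le C^n$.

*c) Identification of the sum.* Choose $\delta\in(0,1]$ below the radius of convergence, and let

$$K_1(u):=K(\delta u)-\sum_nc_n\delta^nu^n.$$

Since $c_nT(n)=0$, the function $K_1$ satisfies the assumptions of the lemma, with all coefficients equal to zero. By part a), its transform $M_1$ is entire, and $|M_1(s)|\le Cv^{-\operatorname{Re}s}$ for $\operatorname{Re}s\ge1$ and some $v\in(0,1]$. Consider the entire function

$$\int_0^1K_1(vu)\,u^{-s-1}\mathrm du=v^sM_1(s)-\int_v^1K_1(u)\Bigl(\frac vu\Bigr)^s\frac{\mathrm du}u.$$

The left side is bounded for $\operatorname{Re}s\le1$ and tends to zero as $s\to-\infty$. The right side is bounded for $\operatorname{Re}s\ge1$. By Liouville's theorem the function is zero. All moments of $u\mapsto K_1(vu)$ on $[0,1]$ thus vanish, so $K_1=0$ on $[0,v]$. ∎

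We can now give the characterization.

**Theorem 1.** A function $f\in\mathcal S$ fails to be locally determining if and only if there is a sign $\varepsilon$ for which both of the following hold:

1. the set $\Lambda_\varepsilon$ is thin;
2. the functions $\varphi_\varepsilon$ and $\varphi^*_\varepsilon$ are real analytic at zero.

In that case, there are two bounded pairs with different spectra whose profiles coincide on all of $[0,1]$.

*Proof.* Suppose that both conditions hold. Choose $\delta\le\frac12$ such that the Taylor series of $\varphi_\varepsilon$ and $\varphi_\varepsilon^*$ converge uniformly to these functions on $[0,\delta]$. Take the pairs constructed from (6). By (2), the differences of their profiles are multiples of $\int\varphi_\varepsilon(\lambda u)\,\mathrm d\tau$ and $\int\varphi^*_\varepsilon(\lambda u)\,\mathrm d\tau$. Both vanish for $\lambda\in[0,1]$, by termwise integration.

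Conversely, take two bounded pairs with different spectra and equal profiles on $[0,\lambda_0]$. Let $\sigma$ be supported on $[-A,A]$, and decrease $\lambda_0$ so that $\lambda_0A<1$. By Lemma 3, there is a sign $\varepsilon$ such that $\Lambda_{-\varepsilon}$ is not thin. Then $\tau_{-\varepsilon}=0$ by (5). Consequently $\tau_\varepsilon\neq0$, and (5) shows that $\Lambda_\varepsilon$ is thin. From (2) and (3),

$$\int\varphi_\varepsilon(\lambda u)\,\mathrm d\tau_\varepsilon(u)=\int\varphi^*_\varepsilon(\lambda u)\,\mathrm d\tau_\varepsilon(u)=0,\qquad0\le\lambda\le\lambda_0.$$

Apply Lemma 4 to $\varphi_\varepsilon(\lambda_0Au)$ and $\varphi^*_\varepsilon(\lambda_0Au)$, with the image of $\tau_\varepsilon$ under $u\mapsto u/A$. Both functions equal their Taylor series for small $u\ge0$, and by parity for small $u<0$. ∎

**Remark 1.** We do not classify the functions outside $\mathcal S$. The smoothness which suffices for (1) does not guarantee recovery. For example, $f(t)=(t-1)^2/\min\{1,t\}$ is convex, symmetric and twice continuously differentiable. Its profiles depend on the restriction of $\nu$ to $(0,\infty)$ only through the second moment of that restriction.

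## IV. Recovery from the Taylor Coefficients

Lemma 3 leaves open the possibility that one parity is thin. We exclude this by counting the zeros of an entire function. The first step adapts Laguerre's proof of Descartes' rule of signs (see [14, Part V]).

Let $\mathcal D:=y\frac{\mathrm d}{\mathrm dy}$. Since $(\mathcal D-k)h=y^{k+1}(y^{-k}h)'$, Rolle's theorem places a zero of $(\mathcal D-k)h$ strictly between any two positive zeros of a real function $h$.

**Lemma 5.** Let $h(y)=\sum_kc_ky^k\not\equiv0$ have real coefficients with $|c_k|\le r_k^{-k}$ for $k\ge1$, where $r_k>0$ is non-decreasing and unbounded. Let $N(n)$ be the number of non-zero coefficients of index at most $n$. For all large $n$, the function $h$ has fewer than $N(n)$ distinct zeros in $\bigl(0,\frac{r_n}{2e}\bigr]$.

*Proof.* Let $k_0<\dots<k_m$ be these indices, so that $m=N(n)-1$, and put $p(x):=\prod_{i=1}^m\frac{x-k_i}{k_0-k_i}$. For $k>n$ we have $|p(k)|\le k^m/m!\le e^k$. Hence, for $0<y\le r_n/(2e)$,

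$$\bigl|p(\mathcal D)h(y)-c_{k_0}y^{k_0}\bigr|\le\sum_{k>n}\Bigl(\frac{ey}{r_n}\Bigr)^k\le2^{-n}\Bigl(\frac{2e}{r_n}\Bigr)^{k_0}y^{k_0}.$$

For large $n$, it follows that $p(\mathcal D)h$ has no zero in this interval. Each of the $m$ factors of $p(\mathcal D)$ lowers the number of zeros by at most one. ∎

**Definition 3.** A sequence $(\ell_n)_{n\ge1}$ is *regular* if $\ell_1=1$, both $\ell_n$ and $n/\ell_n$ are non-decreasing, and $n/\ell_n\to\infty$.

**Lemma 6.** Let $f\in\mathcal S$ be such that $\Psi$ is entire, let $(\ell_n)$ be regular, and let $\varepsilon$ be a sign. Suppose that

$$|\alpha_k|+|\alpha_k^*|\le(C\ell_k)^k\tag{9}$$

for all $k\ge1$ with $(-1)^k=\varepsilon$. Then, for all large $n$,

$$\bigl|\Lambda_\varepsilon\cap[2,n+2]\bigr|\ge\frac{c\,n}{\ell_n}.\tag{10}$$

In particular, $\Lambda_\varepsilon$ is not thin if $\sum_n1/(n\ell_n)=\infty$.

*Proof.* By (4), $\Psi^*$ is entire and

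$$\varepsilon\Psi^*_\varepsilon(z)-e^{-z}\Psi_\varepsilon(z)=\Psi(z)\sinh z.\tag{11}$$

Thus $\varepsilon\Psi_\varepsilon^*-\Psi_\varepsilon$ vanishes at the even multiples of $\pi i$, and $\varepsilon\Psi_\varepsilon^*+\Psi_\varepsilon$ vanishes at the odd multiples. If both were identically zero, (11) would give $\Psi\equiv0$, contrary to $f\in\mathcal S$. Let $H$ be one which is not identically zero.

The function $H$ has real coefficients and parity $\varepsilon$. Hence one of $H(iy)$ and $-iH(iy)$ has real coefficients, and we call it $h(y)$. By (9), Lemma 5 applies to $h$ with $r_k=k/(C\ell_k)$, after increasing $C$. Since $h$ vanishes on an arithmetic progression with difference $2\pi$, we get $N(n)\ge r_n/(4\pi e)-1$ for large $n$. A non-zero coefficient of $y^k$ in $h$ implies $k+2\in\Lambda_\varepsilon$, which proves (10). The last claim follows from

$$\sum_{n\in\Lambda_\varepsilon}\frac1n=\sum_{n\ge1}\frac{|\Lambda_\varepsilon\cap[1,n]|}{n(n+1)}.\qquad∎$$

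The converse direction rests on the following construction.

**Lemma 7.** Let $(\ell_n)$ be regular, with $\sum_n1/(n\ell_n)<\infty$. There is an odd entire function $h(y)=\sum_kh_ky^k$ with real coefficients which vanishes at every integer, such that $h_1=1$, $|h_k|\le(C\ell_k/k)^k$ for $k\geq1$, and $\{k:h_k\neq0\}$ is thin.

*Proof.* See the Appendix. ∎

**Theorem 2.** Let $(\ell_n)$ be regular, and consider the functions $f\in\mathcal S$ which satisfy

$$|f^{(n)}(1)|^{1/n}=O(n\ell_n).\tag{12}$$

a) If $\sum_n1/(n\ell_n)=\infty$, then all of them are Taylor determining.

b) If $\sum_n1/(n\ell_n)<\infty$, then one of them is not Taylor determining. It can be chosen symmetric and infinitely differentiable on $(0,\infty)$, with $f''>0$.

*Proof.* a) By (12), $|a_n|^{1/n}=O(\ell_n)$. Regularity gives $\ell_{k+2}\le3\ell_k\le3k$, so $|\alpha_k|\le(C\ell_k)^k$ for $k\ge1$. Since $\ell_k=o(k)$, the series $\Psi$ is entire. By (4), $|\alpha_k^*|\le2^k\max_{j\le k}|\alpha_j|$, so (9) holds for both signs. Lemmas 6 and 2 give the claim.

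b) With $h$ as in Lemma 7, let $W(z):=2\pi i\,h\bigl(\frac z{2\pi i}\bigr)$. This is an odd entire function with real coefficients, and it vanishes on $2\pi i\mathbb Z$. We construct an $f$ whose associated series is the entire function

$$\Psi(z):=\frac{W(z)}{e^z-1}.\tag{13}$$

Since $W$ is odd and $W'(0)=1$,

$$\Psi(0)=1,\qquad e^{-z}\Psi(-z)=\Psi(z),\qquad\Psi(z)-\Psi(-z)=-W(z).\tag{14}$$

Let $C$ be as in Lemma 7, and put $\rho_n:=n/(2C\ell_n)$. For $|z|\le\rho_n$,

$$|W(z)|\le\sum_{k\ge1}2^{-k}\Bigl(\frac{n\ell_k}{k\ell_n}\Bigr)^k\le e^n,$$

because the $k$-th power is at most $(n/k)^k\le e^n$ for $k\le n$, and at most 1 for $k>n$. On the circles centered at zero whose radii are odd multiples of $\pi$, $|e^z-1|$ is bounded away from zero. For large $n$, one such radius lies in $[\rho_n/2,\rho_n]$. Cauchy's estimate then gives $|\Psi^{(n)}(0)|^{1/n}=O(\ell_n)$.

By Borel's theorem, every real sequence is the sequence of derivatives of a smooth function at a point. Since $\Psi(0)>0$, we can therefore choose a smooth positive function $f_0''$ on $(0,\infty)$, and integrate it twice, so that

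$$f_0(1)=f_0'(1)=0,\qquad f_0^{(k+2)}(1)=(k+2)!\,\Psi^{(k)}(0),\quad k\ge0.$$

By (4) and (14), $f_0^*$ has the same derivatives at 1, and so does $f:=\frac12(f_0+f_0^*)$. This function is symmetric, has $f''>0$, and satisfies (12). The last identity in (14) gives $\Lambda_-=\{k+2:h_k\neq0\}$, which is thin. Lemma 2 completes the proof. ∎

**Remark 2.** The divergence of $\sum_n1/(n\ell_n)$ is the Denjoy–Carleman condition for quasi-analyticity [9, Chapter 19]. Here the derivatives are constrained only at the single point 1. For instance, $|f^{(n)}(1)|^{1/n}=O(n\ln n)$ guarantees recovery from the Taylor coefficients, whereas $O(n\ln^2n)$ does not.

**Corollary 1.** Let $f\in\mathcal C$ be real analytic at 1 and not affine near 1.

1. The function $f$ is Taylor determining. If it is symmetric, the Taylor coefficients of $D_f(R_\lambda\|Q)$ alone determine the spectrum among bounded pairs.
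2. There is a constant $C_f$ such that, among bounded pairs on alphabets of size at most $m$, the coefficients of the profiles up to order $C_f\,m$ determine the spectrum.
3. Fix $\theta\in(0,1)$. Among arbitrary pairs, with no boundedness or absolute continuity assumption, the Taylor coefficients at $\lambda=\theta$ of $D_f(R_\lambda\|R_\theta)$ and $D_f(R_\theta\|R_\lambda)$ determine the spectrum.

*Proof.* Item 1 is Theorem 2a) with $\ell_n\equiv1$.

In item 2, each $\tau_\varepsilon$ is supported on at most $2m$ points. By (10), at least $2m$ of its moments vanish if $C_f$ is large enough. A generalized Vandermonde matrix with distinct positive nodes and distinct exponents is non-singular, so $\tau_\varepsilon=0$.

For item 3, the pair $(P,R_\theta)$ is bounded, and its mixtures are $R_{\theta+\lambda(1-\theta)}$. By item 1, the law of $V:=\mathrm dP/\mathrm dR_\theta$ under $R_\theta$ is determined. This law determines $\mathbb F_{P\|Q}$, since $\mathrm dQ/\mathrm dR_\theta=(1-\theta V)/(1-\theta)$. ∎

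## V. The Sharp Threshold for Recovery from the Profiles

When the profiles coincide on an interval, Theorem 1 supplies the bound (9) for the relevant parity. This leads to a weaker requirement on $f$.

**Theorem 3.**

a) Every $f\in\mathcal S$ with $|f^{(n)}(1)|^{1/n}=o(n^2)$ is locally determining.

b) For every $\eta>0$, there is a symmetric $f\in\mathcal S$, infinitely differentiable on $(0,\infty)$ with $f''>0$, which is not locally determining and satisfies

$$\limsup_{n\to\infty}\frac{|f^{(n)}(1)|^{1/n}}{n^2}<\eta.$$

*Proof.* The coefficient of $z^k$ in $\Psi$ is $f^{(k+2)}(1)/\bigl((k+2)!\,k!\bigr)$. By Stirling's formula, the radius of convergence $\rho$ of $\Psi$ satisfies

$$\limsup_{n\to\infty}\frac{|f^{(n)}(1)|^{1/n}}{n^2}=\frac1{e^2\rho}.\tag{15}$$

a) By (15), $\Psi$ is entire. Suppose that $f$ is not locally determining, and let $\varepsilon$ be as in Theorem 1. The analyticity of $\varphi_\varepsilon$ and $\varphi_\varepsilon^*$ gives (9) for this sign, with $\ell_k\equiv1$. By Lemma 6, $\Lambda_\varepsilon$ is not thin, which contradicts Theorem 1.

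b) For an integer $J\ge0$, define $\Psi$ by (13) with the odd polynomial

$$W(z):=z\prod_{j=1}^J\Bigl(1+\frac{z^2}{(2\pi j)^2}\Bigr).$$

Then (14) holds, and $\rho=2\pi(J+1)$. On the real line, $\Psi$ is smooth and each of its derivatives has at most polynomial growth. Hence the Borel sum

$$\psi(u):=u^2\int_0^\infty e^{-x}\,\Psi(ux)\,\mathrm dx\tag{16}$$

is infinitely differentiable on $\mathbb R$. Its Taylor coefficient of order $k+2$ at zero is $\Psi^{(k)}(0)$, and in particular $\psi''(0)=2$. For $u>-1$,

$$(1+u)\,\psi\Bigl(-\frac u{1+u}\Bigr)=u^2\int_0^\infty e^{-(1+u)y}\,\Psi(-uy)\,\mathrm dy=\psi(u),\tag{17}$$

where the first equality uses the substitution $x=(1+u)y$, and the second uses (14). Again by (14),

$$\psi(-u)-\psi(u)=u^2\int_0^\infty e^{-x}\,W(ux)\,\mathrm dx,\tag{18}$$

which is a polynomial in $u$.

Choose a smooth $f_0$ on $(0,\infty)$ with $f_0''>0$ and $f_0(t)=\psi(t-1)$ near 1, and let $f:=\frac12(f_0+f_0^*)$. By (17), $\varphi=\varphi^*=\psi$ near zero. By (18), both conditions of Theorem 1 hold with $\varepsilon=-1$. Finally, the right side of (15) is below $\eta$ for large $J$. ∎

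**Remark 3.** A regular sequence satisfies $\ell_n=o(n)$. The functions in Theorem 2b) are therefore locally determining without being Taylor determining.

**Example 1.** For $J=0$, $\Psi(z)=z/(e^z-1)$ generates the Bernoulli numbers, whose invariance under the transform in (4) is classical (see, e.g., [15]). For $u>0$, (16) and (18) give

$$\psi(u)=\sum_{k\ge1}\frac{u^3}{(1+ku)^2},\qquad\psi(-u)=\psi(u)+u^3.\tag{19}$$

The $k$-th summand has second derivative $6u/(1+ku)^4$, so $\psi''>0$ everywhere. Thus $f(t):=\psi(t-1)$ is itself smooth, strictly convex and symmetric. Its divergence is

$$D_f(P\|Q)=\sum_{k\ge1}\int_{\{p\neq q\}}\frac{|p-q|^3}{\bigl(\min\{p,q\}+k\,|p-q|\bigr)^2}\,\mathrm d\mu.$$

Consider the probability mass functions

$$Q=(0.5,\,0.4,\,0.1),\qquad P=(0.6,\,0.24,\,0.16),\qquad P'=(0.4,\,0.56,\,0.04).$$

The function $U:=\frac{\mathrm dP}{\mathrm dQ}-1$ takes the values $0.2,-0.4,0.6$, and $\frac{\mathrm dP'}{\mathrm dQ}-1=-U$. Since $\mathbb E_Q[U^3]=0$, (2) and (19) yield

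$$D_f\bigl(\lambda P+(1-\lambda)Q\,\|\,Q\bigr)=D_f\bigl(\lambda P'+(1-\lambda)Q\,\|\,Q\bigr),\qquad0\le\lambda\le1.$$

By symmetry, the reverse profiles coincide too. Nevertheless, the two testing problems differ. If $Q$ has prior probability $\frac7{12}$, one observation lowers the Bayes error probability by $\frac1{120}$ when the alternative is $P$, and not at all when it is $P'$.

We close by showing that the boundedness assumption, which also appears in (1), cannot be removed from Theorems 2a) and 3a).

**Proposition 2.** Let

$$f(t):=\frac{(t-1)^2}{t+1}+4(t-2)^++4(1-2t)^+.$$

This function is symmetric, belongs to $\mathcal S$, and is analytic at 1. There are two pairs of mutually absolutely continuous measures with different spectra whose profiles are finite and coincide on $[0,1]$.

*Proof.* For $u\ge0$, direct integration gives

$$\varphi(u)=\int_0^\infty(wu-1)^+\,\mathrm d\xi(w),\qquad\xi:=4\delta_1+\xi_0,\qquad\mathrm d\xi_0(w):=\frac{8\,\mathrm dw}{(1+2w)^3}.$$

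Consider the Banach algebra of signed measures on $(0,\infty)$ under multiplicative convolution $\star$, with norm $\|\zeta\|:=\int\max\{1,w\}\,\mathrm d|\zeta|(w)$. The measure $\xi_0$ has mass 2 and first moment 1. Hence $\|\xi_0\|\le3<4$, and $\xi$ is invertible.

Let $\zeta:=\delta_{1/3}-2\delta_{2/3}+\delta_1$ and $\sigma:=\xi^{-1}\star\zeta\ne0$. Mass and first moment are multiplicative under $\star$, so both vanish for $\sigma$. For $\lambda\in[0,1]$,

$$\int\varphi(\lambda u)\,\mathrm d\sigma(u)=\int(\lambda v-1)^+\,\mathrm d\zeta(v)=0.$$

The claim follows from Lemma 1 and (2), since $\varphi^*=\varphi$ has linear growth. ∎

## Appendix: Proof of Lemma 7

*1) The exponents.* Let $n_0:=1$, $d_j:=2\lceil\ell_{n_{j-1}}\rceil$ and $n_j:=n_{j-1}+d_j$. The $n_j$ are odd, and the gaps $d_j$ are non-decreasing. Since $1\le\ell_n\le n$,

$$n_j\le3n_{j-1},\qquad n_j\le1+jd_j\le5j\,\ell_{n_j},\qquad j\geq1.\tag{20}$$

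For $n_{j-1}\le n<n_j$, regularity gives $n\ell_n\le9n_{j-1}\ell_{n_{j-1}}$. The sum of $1/(n\ell_n)$ over this range is thus at least $2/(9n_{j-1})$. Hence $\Sigma:=\sum_j1/n_j<\infty$.

*2) Polynomial approximants.* By the non-singularity of generalized Vandermonde matrices, for every $J\geq1$ there is a real polynomial

$$p_J(y)=\sum_{j=0}^Jc_{j,J}\,y^{n_j},\qquad c_{0,J}=1,$$

which vanishes at $1,\dots,J$. We bound $c_{j,J}$ uniformly in $J$. Fix $1\le j\le J$, and apply the operator $\prod_{l=j+1}^J\frac{n_l-\mathcal D}{n_l-1}$ to $p_J$. The result is a polynomial $\sum_{l=0}^j\tilde c_ly^{n_l}$ with $\tilde c_0=1$. Each factor produces a zero between any two consecutive zeros of its input. The resulting polynomial therefore has zeros $x_1<\dots<x_j$ with $x_i\ge i$.

By Cramer's rule and the bialternant formula for Schur polynomials [16, Section 7.15],

$$|\tilde c_j|=\left|\frac{\det\bigl(x_i^{n_{l-1}}\bigr)_{i,l=1}^j}{\det\bigl(x_i^{n_l}\bigr)_{i,l=1}^j}\right|=\frac{s_\kappa(x_1,\dots,x_j)}{s_{\kappa+d}(x_1,\dots,x_j)},$$

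where $\kappa:=(n_{j-1}-(j-1),\dots,n_1-1,n_0)$ and $d:=(d_j,\dots,d_1)$ are partitions.

The polynomial $s_\kappa$ is a sum of monomials indexed by the Gelfand–Tsetlin patterns with top row $\kappa$. The exponents are the differences of consecutive row sums [16, Section 7.10]. To each such pattern, add the fixed pattern whose row of length $i$ is $(d_i,\dots,d_1)$. This is an injection into the patterns with top row $\kappa+d$, and it multiplies each monomial by $\prod_ix_i^{d_i}$. Therefore $s_{\kappa+d}\ge s_\kappa\prod_ix_i^{d_i}$, and

$$|\tilde c_j|\le\prod_{i=1}^ji^{-d_i}\le(j!)^{-(n_j-1)/j}\le\Bigl(\frac ej\Bigr)^{n_j-1}.\tag{21}$$

The middle step is Chebyshev's sum inequality for the non-decreasing sequences $d_i$ and $\ln i$, together with $\sum_{i\le j}d_i=n_j-1$.

Next, separating the factors with $n_l\le2n_j$ from the others,

$$\prod_{l=j+1}^J\frac{n_l-1}{n_l-n_j}\le\binom{2n_j}{n_j}\prod_{l:\,n_l>2n_j}\Bigl(1+\frac{2n_j}{n_l}\Bigr)\le\bigl(4e^{2\Sigma}\bigr)^{n_j}.\tag{22}$$

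The coefficient $c_{j,J}$ equals $\tilde c_j$ times the left side of (22). Since $j\le2^{n_j}$, (21) and (22) give

$$|c_{j,J}|\le(C/j)^{n_j},\tag{23}$$

with $C$ independent of $j$ and $J$.

*3) Passage to the limit.* Choose a subsequence of $J$ along which every $c_{j,J}$ converges. By (23), $p_J$ converges locally uniformly along this subsequence to an entire function $h$. This function is odd, has real coefficients and $h_1=1$, and vanishes at every integer. Its exponents lie in the thin set $\{n_j\}$. Finally, (20) gives $1/j\le5\ell_{n_j}/n_j$, so (23) yields the required bound on the coefficients. ∎

## References

[1] I. Sason, "On $f$-divergences: Integral representations, local behavior, and inequalities," *Entropy*, vol. 20, no. 5, paper 383, 2018. arXiv:1804.06334.

[2] F. Liese and I. Vajda, "On divergences and informations in statistics and information theory," *IEEE Trans. Inf. Theory*, vol. 52, pp. 4394–4412, 2006.

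[3] N. Galke, L. van Luijk and H. Wilming, "Sufficiency of Rényi divergences," arXiv:2304.12989, 2023.

[4] T. Nishiyama and I. Sason, "On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications," *Entropy*, vol. 22, no. 5, paper 563, 2020.

[5] F. Nielsen and R. Nock, "On the chi square and higher-order chi distances for approximating $f$-divergences," *IEEE Signal Process. Lett.*, vol. 21, pp. 10–13, 2014.

[6] F. Nielsen and G. Hadjeres, "On power chi expansions of $f$-divergences," arXiv:1903.05818, 2019.

[7] W. Rudin, "$L^p$-isometries and equimeasurability," *Indiana Univ. Math. J.*, vol. 25, pp. 215–228, 1976.

[8] K. F. Andersen, "On $L^p$ norms and the equimeasurability of functions," *Proc. Amer. Math. Soc.*, vol. 40, pp. 149–153, 1973.

[9] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, 1987.

[10] G. Pólya, "Bemerkung zur Interpolation und zur Näherungstheorie der Balkenbiegung," *Z. Angew. Math. Mech.*, vol. 11, pp. 445–449, 1931.

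[11] J. A. Clarkson and P. Erdős, "Approximation by polynomials," *Duke Math. J.*, vol. 10, pp. 5–11, 1943.

[12] L. Schwartz, *Étude des sommes d'exponentielles*, 2nd ed., Hermann, 1959.

[13] J. B. Garnett, *Bounded Analytic Functions*, revised 1st ed., Springer, 2007.

[14] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.

[15] T.-X. He and J. Zheng, "Duals of Bernoulli numbers and polynomials and Euler number and polynomials," arXiv:1507.03055, 2015.

[16] R. P. Stanley, *Enumerative Combinatorics*, vol. 2, Cambridge University Press, 1999.
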